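# One Inequality for PEAR: A Short Proof of the Engagement–Utility Misalignment

Claude

*Autonomous unpublished manuscript*

**Abstract.** A recommendation system that maximizes engagement can leave its users with much less utility than it could provide. Besbes, Kanoria and Kumar (2024) established this in a model with popular and niche items. Their main theorem gives the limiting engagement and utility of an exploratory policy, PEAR, as users who favor niche items become rare. Its proof represents the policy as a random walk and estimates the generating function of a first-passage time. We prove the same theorem from a single inequality. PEAR explores exactly when its observations are at least as likely for a niche-loving user as for any other user. Summing this comparison over observations controls exploration for both kinds of user at once, and only geometric series remain to be evaluated. The same comparison shows that the normalized objectives converge uniformly in the discount factor.

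*Key words:* recommendation systems, engagement and utility, multinomial logit choice, change of measure

## 1. Introduction

Platforms observe what their users choose, but rarely how much those choices are worth to them. Besbes, Kanoria and Kumar (2024), henceforth BKK, quantify the consequences for a platform that offers two items per period to a user of unknown taste. A small fraction $p$ of users value niche items very highly, and the others prefer popular items. The policy APP, which offers only popular items, maximizes engagement. The policy PEAR gives one slot to a niche item until the evidence turns against it. For a patient platform, PEAR loses almost no engagement and gains a constant factor in utility.

This conclusion rests on closed-form limits for PEAR as $p\to0$, which form BKK's Theorem 2 and occupy most of their appendix. The limits involve only geometric series, although the proof passes through a first-passage problem. This raises the question we address.

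*Can the performance of PEAR be computed without analyzing the time at which it stops exploring?*

It can. Our contributions are as follows.

**(i) A short proof of the main theorem.** We prove BKK's Theorem 2 under its original hypotheses.

- **(a) One inequality covers both kinds of user.** Let $A_t$ be the event that PEAR explores in period $t$. Let $\alpha$ and $\rho$ be the probabilities that a user with high ($\mathsf H$) or low ($\mathsf L$) niche utility picks the niche item from a mixed pair. The definition of PEAR gives
$$0\le \mathbb P_{\mathsf L}(A_t)-\rho^t\le \mathbb P_{\mathsf H}(A_t)-\alpha^t\le 1-\alpha^t .$$
Since $\alpha\to1$ as $p\to0$, a discounted sum over $t$ yields the theorem.

- **(b) The first-passage analysis disappears.** BKK first prove a lemma identifying the switching time with the passage time of a normalized log-likelihood walk. A second lemma matches that time with the first failure up to a horizon of order $1/p$, splits its generating function there, and bounds the pieces separately for each kind of user. Our proof uses neither lemma. It has no walk, stopping time, truncation or tail estimate.

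**(ii) Uniformity in the discount factor.** BKK let $p\to0$ first and the discount factor $\delta\to1$ afterwards. As a by-product of our method, the two limits can be taken jointly, at any relative speed (Proposition 1).

The model, the policies, Theorems 1 and 2, and Corollaries 1 and 2 are due to BKK, whose numbering we retain. The simplification concerns Theorem 2. We also prove the other three statements, so that the account of the misalignment is complete.

### 1.1. Related Literature

*Engagement and Utility.* The gap between engagement signals and value to users has been studied from a measurement perspective by Milli et al. (2021), among others. The work closest to ours is BKK, which contains the only earlier proof of Theorem 2 that we know of. The idea of comparing PEAR with the rule that stops at the first failure is theirs. What changes here is how that comparison is proved.

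*Likelihood Ratio Tests.* PEAR is a one-sided sequential probability ratio test. Summing a likelihood inequality over sample paths is a classical device. It underlies the lemma of Neyman and Pearson (1933), the error bounds of Wald (1945), and the bandit lower bounds of Lai and Robbins (1985). Our contribution is to apply it to the paths on which PEAR keeps exploring despite a failure.

*Bayesian Bandits.* Berry and Fristedt (1979) study optimal discounted play between a known and an unknown Bernoulli arm. Keener (1985) treats two states of nature and expresses the optimal posterior threshold through ladder variables. We evaluate a given policy whose threshold equals the prior, and need none of this theory.

**Organization of the paper.** The model is recalled in Section 2 and the main results are stated in Section 3. Section 4 treats the joint limit, and Section 5 concludes. The proofs are in the Appendix.

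## 2. Model

Periods are indexed by $t=0,1,2,\dots$ and discounted by $\delta\in[0,1)$, with $0^0=1$. There is an unlimited supply of popular ($\mathsf P$) and niche ($\mathsf N$) items. A popular item has a known base utility $V_{\mathsf P}\ge0$. A niche item has base utility $V_{\mathsf N}$, which is drawn once for the user and is hidden from the platform. An outside option $\emptyset$ has base utility $0$.

In period $t$ the platform offers a pair $\pi_t$ of items. The utility $u_j$ of an option $j\in\pi_t\cup\{\emptyset\}$ is its base utility plus noise. The noise terms are independent across options and periods, and independent of $V_{\mathsf N}$. They follow the mean-zero Gumbel law, with distribution function $\exp(-e^{-(x+\gamma)})$, where $\gamma$ is Euler's constant. The user picks the option $c_t$ of largest utility.

An online policy $\pi$ selects $\pi_t$ from past offers and choices, possibly at random. Its engagement and utility are
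$$
\mathsf{Eng}(\pi)=\sum_{t\ge0}\delta^t\,\mathbb P(c_t\ne\emptyset),
\qquad
\mathsf{Util}(\pi)=\sum_{t\ge0}\delta^t\,\mathbb E\Big[\max_{j\in\pi_t\cup\{\emptyset\}}u_j\Big].
$$

## 3. Analysis of the Two-Point Model

For a known $p\in(0,1)$, the user is *high* with probability $p$, meaning $V_{\mathsf N}=(1-p)/p$. Otherwise the user is *low*, meaning $V_{\mathsf N}=-1$. We write $\mathbb P_{\mathsf H}$ and $\mathbb P_{\mathsf L}$ for the two conditional laws. A *mixed pair* consists of one popular and one niche item. Define
$$
\lambda=\frac{2e^{V_{\mathsf P}}}{1+2e^{V_{\mathsf P}}},\qquad
\Lambda=\ln(1+2e^{V_{\mathsf P}}),\qquad
\beta=\frac{e^{V_{\mathsf P}}+e^{-1}}{1+e^{V_{\mathsf P}}+e^{-1}},\qquad
\Psi=\ln(1+e^{V_{\mathsf P}}+e^{-1}).
$$
By the logit formulas in Appendix A, $\lambda$ and $\Lambda$ are the one-period engagement and utility from two popular items. Likewise, $\beta$ and $\Psi$ are those of a low user who is offered a mixed pair.

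***APP: The engagement benchmark.*** The Always Popular Policy offers two popular items in every period.

**Theorem 1 (Engagement Optimality of APP).** *Fix $V_{\mathsf P}\ge0$ and $\delta\in[0,1)$. APP maximizes engagement among online policies whenever*
$$
p\le \bar p\triangleq\frac{(1-\delta)(\lambda-\beta)}{1-\lambda+(1-\delta)(\lambda-\beta)},
$$
*and $\bar p>0$. Its performance is $\mathsf{Eng}(\mathsf{APP})=\lambda/(1-\delta)$ and $\mathsf{Util}(\mathsf{APP})=\Lambda/(1-\delta)$.*

The proof is in Appendix B.

***PEAR: Exploration as a likelihood comparison.*** From a mixed pair, high and low users choose the niche item with respective probabilities
$$
\alpha=\frac{e^{(1-p)/p}}{1+e^{V_{\mathsf P}}+e^{(1-p)/p}},
\qquad
\rho=\frac{e^{-1}}{1+e^{V_{\mathsf P}}+e^{-1}}=\frac1{1+e+e^{V_{\mathsf P}+1}}.
$$
We have $\rho<\alpha$ for every $p$, and $\alpha\to1$ as $p\to0$.

Call a period with a mixed pair a *success* if the niche item is chosen, and a *failure* otherwise. Let $S$ and $F$ count the successes and failures before period $t$. PEAR (Posterior-based Exploration-driven Adaptive Recommendations) computes
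$$
p_t=\Big(1+\frac{1-p}{p}\cdot\frac{\rho^S(1-\rho)^F}{\alpha^S(1-\alpha)^F}\Big)^{-1}.
$$
It offers a mixed pair if $p_t\ge p$, and two popular items otherwise. Equivalently, it offers a mixed pair exactly when
$$
\rho^S(1-\rho)^F\le\alpha^S(1-\alpha)^F. \tag{1}
$$

**Theorem 2 (Performance of PEAR).** *For every $V_{\mathsf P}\ge0$ and $\delta\in[0,1)$,*
$$
\begin{aligned}
\lim_{p\to0}\mathsf{Eng}(\mathsf{PEAR})&=\frac{\beta}{1-\delta\rho}+\frac{\delta(1-\rho)}{(1-\delta)(1-\delta\rho)}\,\lambda,\\[4pt]
\lim_{p\to0}\mathsf{Util}(\mathsf{PEAR})&=\frac1{1-\delta}+\frac{\Psi}{1-\delta\rho}+\frac{\delta(1-\rho)}{(1-\delta)(1-\delta\rho)}\,\Lambda .
\end{aligned}
$$

The proof is in Appendix C, and its idea is as follows. PEAR keeps exploring along an unbroken run of successes, and a high user is almost certain to produce such a run. Every other path leading to exploration is therefore unlikely for a high user. By (1), these paths are at least as unlikely for a low user.

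***Asymmetry between engagement and utility.*** Let OPT be the oracle that knows $V_{\mathsf N}$ and always offers two items of the type with the larger base utility.

**Corollary 1 (Near-Optimal Utility).** *For every $V_{\mathsf P}\ge0$,*
$$\lim_{\delta\to1}\lim_{p\to0}\frac{\mathsf{Util}(\mathsf{PEAR})}{\mathsf{Util}(\mathsf{OPT})}=1 .$$

**Corollary 2 (Asymmetric Misalignment).** *For every $V_{\mathsf P}\ge0$,*
$$
\lim_{\delta\to1}\lim_{p\to0}\frac{\mathsf{Eng}(\mathsf{PEAR})}{\mathsf{Eng}(\mathsf{APP})}=1,
\qquad
\lim_{\delta\to1}\lim_{p\to0}\frac{\mathsf{Util}(\mathsf{PEAR})}{\mathsf{Util}(\mathsf{APP})}=1+\frac1{\ln(1+2e^{V_{\mathsf P}})}.
$$

Both are derived in Appendix D.

## 4. Robustness to the Order of Limits

The corollaries leave open whether a more patient platform needs a smaller $p$ for its conclusions to apply. The next result shows that it does not. This extension is not used in proving the results of Section 3. Write $\mathsf{Eng}^*$ and $\mathsf{Util}^*$ for the two limits in Theorem 2.

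**Proposition 1 (Uniform Convergence).** *There is a constant $C$, depending only on $V_{\mathsf P}$, such that for all $p\in(0,1)$ and $\delta\in[0,1)$,*
$$
(1-\delta)\,\big|\mathsf{Eng}(\mathsf{PEAR})-\mathsf{Eng}^*\big|\le Cp,
\qquad
(1-\delta)\,\big|\mathsf{Util}(\mathsf{PEAR})-\mathsf{Util}^*\big|\le Cp .
$$
*Consequently, Corollaries 1 and 2 hold as joint limits $(p,\delta)\to(0,1)$.*

The proof is in Appendix E.

## 5. Conclusion

The rule that defines PEAR compares two probabilities of the same observations. Used in that form, it determines the limiting amount of exploration for both kinds of user, and hence BKK's formulas. The exploration bound needs only that the two kinds of user accept the niche item independently across periods, at rates $\rho<\alpha$. It is therefore available for choice models other than the logit. Whether an equally short analysis exists for several niche types, an extension proposed by BKK, is a natural next question.

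# Appendix

Appendix A recalls the logit formulas. Appendices B and C prove Theorems 1 and 2, and each relies only on Appendix A. Appendix D derives the corollaries, and Appendix E proves Proposition 1.

## A. A Standard Technical Result

The following formulas are classical (Anderson et al. 1992, Chapter 2).

**Proposition 2 (Logit Formulas).** *Suppose the available options, including the outside option, have base utilities $v_j$, and let $Z=\sum_j e^{v_j}$. Then option $j$ is chosen with probability $e^{v_j}/Z$, and $\mathbb E[\max_j u_j]=\ln Z$. In particular, the engagement probability is $1-1/Z$.*

*Proof.* The variables $e^{-u_j-\gamma}$ are independent exponentials with rates $e^{v_j}$. Their minimum is attained at $j$ with probability $e^{v_j}/Z$ and is exponential with rate $Z$. Hence $\max_j u_j$ is distributed as $\ln Z$ plus one noise term, which has mean zero. ∎

## B. Proof of Theorem 1

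As in BKK, we weigh one period of loss against the best possible future gain. We do so at the first niche offer, which covers every policy at once.

*Proof.* The values for APP follow from Proposition 2, and $\bar p>0$ because $\beta<\lambda<1$.

Given a policy $\pi$, let $\sigma$ be the first period in which it offers a niche item, with $\sigma=\infty$ and $\delta^\sigma=0$ if there is none. Nothing observed before $\sigma$ depends on $V_{\mathsf N}$, so $w=\mathbb E[\delta^\sigma]$ is the same for both kinds of user.

A low user's engagement probability is at most $\lambda$ for every pair, and at most $\beta$ for the pair offered in period $\sigma$. A high user's is $\lambda$ before $\sigma$ and at most $1$ from then on. Therefore
$$
\mathsf{Eng}(\pi)-\mathsf{Eng}(\mathsf{APP})\le w\Big[p\,\frac{1-\lambda}{1-\delta}-(1-p)(\lambda-\beta)\Big],
$$
and the bracket is nonpositive for $p\le\bar p$. ∎

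## C. Proof of Theorem 2

*Proof.* Let $A_t$ be the event that PEAR offers a mixed pair in period $t$, and let $B_t$ be the event that periods $0,\dots,t-1$ are all successes. Since $\rho<\alpha$, condition (1) holds as long as $F=0$. Thus $B_t\subseteq A_t$, $\mathbb P_{\mathsf L}(B_t)=\rho^t$ and $\mathbb P_{\mathsf H}(B_t)=\alpha^t$.

Record each period before $t$ as a success, a failure, or an offer of two popular items. For any record that PEAR can produce, the two sides of (1) are its probabilities under $\mathbb P_{\mathsf L}$ and $\mathbb P_{\mathsf H}$, because periods with two popular items contribute a factor $1$. Summing (1) over the records in $A_t\setminus B_t$ gives
$$
0\le \mathbb P_{\mathsf L}(A_t)-\rho^t\le \mathbb P_{\mathsf H}(A_t)-\alpha^t\le 1-\alpha^t. \tag{2}
$$
Put $D_\theta=\sum_{t\ge0}\delta^t\,\mathbb P_\theta(A_t)$ for $\theta\in\{\mathsf L,\mathsf H\}$. Multiplying (2) by $\delta^t$ and summing,
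$$
0\le D_{\mathsf L}-\frac1{1-\delta\rho}\le D_{\mathsf H}-\frac1{1-\delta\alpha}\le\frac1{1-\delta}-\frac1{1-\delta\alpha}.
$$
As $p\to0$ we have $\alpha\to1$, so $D_{\mathsf L}\to1/(1-\delta\rho)$ and $D_{\mathsf H}\to1/(1-\delta)$.

It remains to add up the rewards. By Proposition 2, a mixed pair gives a high user engagement $\beta_{\mathsf H}\in[0,1]$ and utility $\Psi_{\mathsf H}=(1-p)/p-\ln\alpha$. Outside $A_t$, PEAR offers two popular items. Since the noise in period $t$ is independent of the past and of $V_{\mathsf N}$,
$$
\begin{aligned}
\mathsf{Eng}(\mathsf{PEAR})&=\frac{\lambda}{1-\delta}+p(\beta_{\mathsf H}-\lambda)D_{\mathsf H}+(1-p)(\beta-\lambda)D_{\mathsf L},\\
\mathsf{Util}(\mathsf{PEAR})&=\frac{\Lambda}{1-\delta}+p(\Psi_{\mathsf H}-\Lambda)D_{\mathsf H}+(1-p)(\Psi-\Lambda)D_{\mathsf L}.
\end{aligned}\tag{3}
$$
Here $p(\beta_{\mathsf H}-\lambda)\to0$ and $p(\Psi_{\mathsf H}-\Lambda)\to1$, so
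$$
\mathsf{Eng}(\mathsf{PEAR})\to\frac{\lambda}{1-\delta}+\frac{\beta-\lambda}{1-\delta\rho},
\qquad
\mathsf{Util}(\mathsf{PEAR})\to\frac{1+\Lambda}{1-\delta}+\frac{\Psi-\Lambda}{1-\delta\rho}. \tag{4}
$$
These are the stated limits, since $\frac1{1-\delta}-\frac1{1-\delta\rho}=\frac{\delta(1-\rho)}{(1-\delta)(1-\delta\rho)}$. ∎

## D. Proof of Corollaries 1 and 2

*Proof.* By (4), as $\delta\to1$,
$$
(1-\delta)\,\mathsf{Eng}^*\to\lambda,\qquad (1-\delta)\,\mathsf{Util}^*\to1+\Lambda. \tag{5}
$$
Dividing by the normalized values $\lambda$ and $\Lambda$ of APP gives Corollary 2. Once $(1-p)/p>V_{\mathsf P}$, Proposition 2 gives
$$
(1-\delta)\,\mathsf{Util}(\mathsf{OPT})=p\ln\big(1+2e^{(1-p)/p}\big)+(1-p)\Lambda. \tag{6}
$$
This does not depend on $\delta$ and tends to $1+\Lambda$ as $p\to0$, which proves Corollary 1. ∎

## E. Proof of Proposition 1

*Proof.* All implied constants depend only on $V_{\mathsf P}$. Let $n=\lceil1/p\rceil$ and
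$$
\eta_t=\big(\mathbb P_{\mathsf L}(A_t)-\rho^t\big)+\big(1-\mathbb P_{\mathsf H}(A_t)\big).
$$
By (2), both terms are nonnegative, and $\eta_t\le1-\alpha^n$ for $t\le n$.

Now let $t>n$. By (1), $A_t$ consists of exactly those records of length $t$ that are at least as likely under $\mathbb P_{\mathsf H}$ as under $\mathbb P_{\mathsf L}$. It therefore maximizes $\mathbb P_{\mathsf H}(E)-\mathbb P_{\mathsf L}(E)$ over sets $E$ of records of length $t$; this is the Neyman–Pearson argument. Taking $E=B_n$ gives $\mathbb P_{\mathsf H}(A_t)-\mathbb P_{\mathsf L}(A_t)\ge\alpha^n-\rho^n$. Hence, for every $t$,
$$
\eta_t\le1-\alpha^n+\rho^n\le n(1-\alpha)+\rho^n\le\frac2p\,(1+e^{V_{\mathsf P}})\,e^{1-1/p}+e^{-1/p}=O(p),
$$
where we used $n\le2/p$ and $\rho<1/e$.

Averaging with weights $(1-\delta)\delta^t$ shows that $(1-\delta)D_{\mathsf L}$ and $(1-\delta)D_{\mathsf H}$, which lie in $[0,1]$, are within $O(p)$ of their limits as $p\to0$. The coefficients of $D_{\mathsf L}$ and $D_{\mathsf H}$ in (3) are also within $O(p)$ of their limits, because $|\ln\alpha|\le|\ln\rho|$. Multiplying (3) by $1-\delta$ now gives both bounds. The joint limits follow from these bounds together with (5) and (6). ∎
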